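# Tight Rates for Gradient Descent through an Interpolation-based Projection with Smooth Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interpolation-based projection of Akrour, Atamna and Peters enforces a convex constraint with one evaluation of the constraint function. Gradient descent through this projection minimizes a linear objective with error $O(K^{-1/2})$ after $K$ steps. We determine how far this rate can be improved when the constraint is smooth. A longer constant step and one final line search give error $O(K^{-2/3})$ in every dimension. An explicit problem in the plane shows that no non-increasing step-sizes in the range of the original analysis do better, even when chosen with full knowledge of the problem. More generally, if the step-size may increase by a total amount $V\le K$, the optimal error is $\Theta(1/(K^{2/3}+V))$. The original rate $K^{-1/2}$ becomes tight again if one returns the plain average of the projected iterates, or if one redundant linear inequality is added and $V=O(\sqrt K)$.

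## 1 Introduction

A cheap way to constrain the output of a neural network is to pull it along a ray towards a strictly feasible anchor [1, 2, 3]. Akrour, Atamna and Peters [1] use convexity to obtain the interpolation weight in closed form, so that the boundary of the feasible set never has to be located. For a linear objective $f$ and a convex Lipschitz constraint, they prove that descending $f\circ g$, where $g$ is their projection, converges at rate $O(K^{-1/2})$. They attribute this rate to the non-smoothness of $f\circ g$. However, when there is a single smooth constraint, $f\circ g$ has only one kink, along the boundary. It is not clear how much this kink costs.

We show that the right exponent for one smooth constraint is $2/3$. The upper bound keeps the update of [1] and changes only the step-size and the returned point. The lower bound covers every feasible point in the cone generated by the iterates, and every step-size sequence in the range analysed in [1] whose increases sum to $O(K^{2/3})$. This includes decay, warm-up and up to $K^{2/3}$ restarts. Step-sizes that oscillate more can do better, and we determine the whole trade-off, which ends at $\Theta(1/K)$.

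The exponent has a geometric cause. The algorithm sees the constraint only from outside the feasible set, typically at a distance comparable to the step-size. Smoothness and convexity make the gradient reliable, for accuracy $\epsilon$, up to a distance of order $\sqrt\epsilon$. In our example it points away from the optimum beyond that distance. A second constraint can shrink this distance to order $\epsilon$ without changing the feasible set, which restores the rate $K^{-1/2}$.

The closest work besides [1] is that of Upadhyay, Moon and Hashemi [4] on the related switching gradient method. They prove the rate $O(K^{-1/2})$ for smooth problems and give informal arguments that it is inherent. The classical $\Omega(K^{-1/2})$ lower bound [5, 6] uses a non-smooth function whose dimension and number of pieces grow with $K$. Our examples have at most three variables and four constraints. Recent lower bounds for step-size schedules [7, 8] concern unconstrained smooth objectives. Other algorithms can be faster on smooth problems, including radial methods that locate the boundary at every step [9, 10] and accelerated methods for function constraints [11]. Our lower bounds concern descent through the layer of [1], and are not bounds on oracle complexity. We know of no earlier lower bound for this descent, nor of a rate better than $K^{-1/2}$.

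Several ingredients are borrowed. The use of the gauge is standard in radial methods [9, 10]. The fact that a gradient taken at a shifted point costs only the square of the shift appears in [12], and it produces the same exponent for shuffled gradient methods [13]. Huber functions [14] and narrow valleys [15] are classical sources of slow convergence.

## 2 Preliminaries

We minimize $f$ over $\mathcal C=\{x\in\mathbb R^d: h(x)\le0\}$ under the assumptions of [1]. After translating the space and rescaling $f$ and $h$, these read as follows.

- **A1.** $f(x)=-t(x)$, where $t(x)=e^Tx$ and $\|e\|=1$.
- **A2.** $h$ is convex and $H$-Lipschitz.
- **A3.** The anchor is $x_0=0$, and $h(0)=-1$.
- **A4.** There is a minimizer $x^*$ with $\|x^*\|\le R$.

Let $v=t(x^*)$. The *error* of a point $y\in\mathcal C$ is $f(y)-f(x^*)=v-t(y)$. Since $e/H\in\mathcal C$, we have $1/H\le v\le R$. As in [1], several constraints are handled by taking their maximum. In that case $\nabla h$ denotes the gradient of any one function attaining the maximum. We write $b_+=\max\{b,0\}$.

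The interpolation-based projection is
$$g(x)=\frac{x}{1+h(x)_+},$$
and $g(x)\in\mathcal C$ by convexity. Let $s_k=t(g(x_k))$. The update of [1] is a gradient step on $f\circ g$ with step-size $(1+h(x_k)_+)\beta_k$, that is,
$$x_{k+1}=\begin{cases}x_k+\beta_ke&\text{if }x_k\in\mathcal C,\\ x_k+\beta_k\big(e-s_k\nabla h(x_k)\big)&\text{otherwise.}\end{cases}\tag{1}$$
The analysis in [1] takes a constant $\beta_k\le1/H$. For a suitable constant, Theorem 4.2 of [1] bounds the error of $\frac1K\sum_{k<K}g(x_k)$ by $R(1+HR)/\sqrt K$. We keep this range of step-sizes and allow any sequence in it.

**Definition 2.1.** A *run* is a sequence $x_0,\dots,x_K$ generated by (1) with $\beta_k\in[0,1/H]$. Its *rise* is $\sum_{k=0}^{K-2}(\beta_{k+1}-\beta_k)_+$. An *output* of the run is any point of $\mathcal C$ that is a non-negative linear combination of its iterates.

The step-sizes may depend on the problem in any way. Outputs include the projected iterates, their weighted averages, and all feasible points on the rays from the anchor through these averages.

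The next lemma is Lemma 4.1 of [1] for varying step-sizes.

**Lemma 2.2.** *Every run satisfies $0\le s_k\le\min\{v,t(x_k)\}$ for all $k$.*

*Proof.* It suffices to show $t(x_k)\ge0$, which we do by induction. A step from a feasible point does not decrease $t$. A step from an infeasible point gives $t(x_{k+1})\ge t(x_k)-\beta_kHs_k\ge t(x_k)-s_k\ge0$. ∎

## 3 Interpolation-based descent with a final line search

The iterates of (1) can cross the boundary of $\mathcal C$ repeatedly. Their projections then lie, on average, at a depth comparable to the step-size. A line search removes this part of the error, so we need a measure of error that ignores it.

Let $p(x)=\inf\{\lambda>0:x/\lambda\in\mathcal C\}$ be the gauge of $\mathcal C$, and set
$$G(x)=v\,p(x)-t(x).$$

**Proposition 3.1.** *$G$ is non-negative, positively homogeneous and subadditive, and $G(x^*)=0$. Moreover,*
$$G(x)\le v\,(1+h(x)_+)-t(x).\tag{2}$$
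*If $t(Y)>0$, the last feasible point on the ray through $Y$ has error at most $vG(Y)/t(Y)$.*

*Proof.* The gauge is positively homogeneous and subadditive. Since $t\le v$ on $\mathcal C$, we have $t\le vp$, so $G\ge0$. Since $g(x)\in\mathcal C$, we have $p(x)\le1+h(x)_+$. This gives (2), and hence $G(x^*)=0$. Finally, $p(Y)\ge t(Y)/v>0$, and the last feasible point $Y/p(Y)$ has error $G(Y)/p(Y)$. ∎

> **Algorithm 1.** Input: iteration count $K$, step-size $\beta$, tolerance $\tau\in(0,\beta]$.
>
> 1. For $k=0,\dots,K-1$, apply (1) with the following step-size.
>    - If $x_k\in\mathcal C$ and $x_k+\beta e\notin\mathcal C$, choose $\beta_k\in(0,\beta]$ by bisection so that $x_k+\beta_ke\notin\mathcal C$ and $x_k+(\beta_k-\tau)_+e\in\mathcal C$.
>    - Otherwise take $\beta_k=\beta$.
> 2. Let $Y=\sum_{k\in\mathcal O}g(x_k)$, where $\mathcal O=\{k<K:x_k\notin\mathcal C\}$.
> 3. Return the last feasible point on the ray through $Y$.

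Each bisection in the first line takes $\lceil\log_2(\beta/\tau)\rceil$ evaluations of $h$. The main case is $\tau=\beta$. No bisection is then needed, and the iterates are exactly those of [1] with constant step-size $\beta$. The last line can be approximated by bisection on the segment from $0$ to $RY/t(Y)$, where $n$ evaluations add at most $2^{-n}R$ to the error.

## 4 Convergence analysis

We add one assumption.

- **A5.** $h$ is differentiable and $\nabla h$ is $M$-Lipschitz, with $M>0$.

The optimality conditions give $h(x^*)=0$ and $\nabla h(x^*)=ae$ for some $a\in(0,H]$. Convexity gives $-1=h(0)\ge-av$, so $\rho:=av-1\ge0$. Define
$$q(x)=t(x)-v,\qquad D(x)=h(x)-a\,q(x).$$
The function $D$ is convex, has an $M$-Lipschitz gradient, and attains its minimum $0$ at $x^*$. The standard inequalities for such functions [5, Thm. 2.1.5] give
$$\nabla D(x)^T(x-x^*)\ge D(x)+\frac{\|\nabla D(x)\|^2}{2M},\qquad D(x+w)\le2D(x)+M\|w\|^2.\tag{3}$$
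The second follows from the quadratic upper bound on $D$ and $\|\nabla D\|^2\le2MD$.

The analysis in [1] tracks $\|x_k-x^*\|^2$ and pays $O(\beta^2)$ per step. We track the distance to a short segment through $x^*$, normal to the boundary, which absorbs the oscillation. The cost per step then drops to $O(\beta\tau^2)$. Set
$$\ell=av\beta,\qquad J=[-\ell,\tau],\qquad \Psi(x)=\min_{\xi\in J}\|x-x^*-\xi e\|^2,$$
$$N=HMR^2,\qquad \beta_{\max}=\min\Big\{\frac1{4H^2R},\frac1{8N}\Big\}.$$
Note that $\tau\le\beta\le\ell$, that $\beta_{\max}\le1/H$, and that $vM\le MR^2/v\le N$.

**Lemma 4.1.** *Assume A1–A5 and $\beta\le\beta_{\max}$. The iterates of Algorithm 1 satisfy $\Psi(x_{k+1})\le\Psi(x_k)$ if $x_k\in\mathcal C$. Otherwise,*
$$\Psi(x_{k+1})\le\Psi(x_k)-\tfrac\beta2\,G(g(x_k))+6N\beta\tau^2.$$

*Proof.* If $x_k\in\mathcal C$, the step is along $e$, and $q(x_k)\le q(x_{k+1})\le\tau$. The distance from $q$ to $J$ therefore does not increase, and neither does $\Psi$.

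Now let $x=x_k\notin\mathcal C$. Write $q,D,\nabla D$ for the values at $x$, and put $\gamma=1+h(x)$, $s=s_k$ and $E=v-s$. From $\gamma=1+aq+D$ and $\gamma s=v+q$ we get
$$sa-1=\rho-aE=\frac{\rho-D}{\gamma},\qquad sD+(sa-1)q=E.\tag{4}$$
The update is $x_{k+1}=x+\omega e-\beta s\nabla D$, where $\omega=\beta(1-sa)$. Lemma 2.2 gives $|\omega|\le\ell$.

Let $\Pi$ be the nearest-point map onto $J$, and define
$$r=q-\Pi(q),\qquad \tilde r=q+\omega-\Pi(q+\omega),\qquad \Delta=r-\tilde r,$$
$$\zeta=q-\tilde r=\Pi(q+\omega)-\omega=\Pi(q)+\Delta.$$
In particular, $|\zeta|\le2\ell$. Choosing $\xi=\Pi(q+\omega)$ in the definition of $\Psi(x_{k+1})$ gives
$$\begin{aligned}\Psi(x_{k+1})&\le\|x-x^*-\zeta e-\beta s\nabla D\|^2\\&=\Psi(x)+\tilde r^2-r^2-2\beta s\Big(\nabla D^T(x-x^*-\zeta e)-\tfrac{\beta s}2\|\nabla D\|^2\Big).\end{aligned}$$
The projection inequality $\tilde r\,(\Pi(q)-\Pi(q+\omega))\le0$ yields
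$$\tilde r^2-r^2=2\tilde r(\tilde r-r)-\Delta^2\le2\tilde r\omega-\Delta^2.$$
By (3) and $\beta s\le1/(2M)$, the expression in large parentheses is at least
$$D+\frac{\|\nabla D\|^2}{4M}-|\zeta|\,\|\nabla D\|\ge D-M\zeta^2.$$
With $Q=sD+(sa-1)\tilde r$, we obtain
$$\Psi(x_{k+1})\le\Psi(x)-2\beta Q-\Delta^2+2\beta vM\zeta^2.\tag{5}$$
By (4), $Q$ has the two expressions
$$Q=(1+a\zeta)E-\rho\zeta=\frac{(v+\zeta)D+\rho\tilde r}{\gamma}.\tag{6}$$

*Case $\zeta\le0$.* We have $a|\zeta|\le2H^2R\beta\le\frac12$, so the first expression in (6) gives $Q\ge E/2$. Lemma 2.2 gives $E\ge(-q)_+$, and hence $-\Pi(q)\le\min\{\ell,E\}$. Therefore
$$\zeta^2\le\big(\min\{\ell,E\}+|\Delta|\big)^2\le2\ell E+2\Delta^2.$$
Both $vM\ell$ and $vM\beta$ are at most $N\beta\le\frac18$. The last term of (5) is thus at most $(\beta E+\Delta^2)/2$, so $\Psi(x_{k+1})\le\Psi(x)-\beta E/2$. This proves the claim, since $G(g(x))\le E$ by (2).

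*Case $\zeta>0$.* Here $\tilde r\ge0$, since otherwise $\Pi(q+\omega)=-\ell$ and $\zeta=-\ell-\omega\le0$. The point $x'=x-(\zeta/v)x^*$ has $q(x')=\tilde r\ge0$. We apply subadditivity with $G(x^*)=0$, and then (2), (3) and (6):
$$G(x)\le G(x')\le vD(x')+\rho\tilde r\le2vD+\rho\tilde r+\frac{MR^2}{v}\zeta^2\le2\gamma Q+N\zeta^2.$$
Dividing by $\gamma\ge1$ gives $G(g(x))\le2Q+N\zeta^2$. Also $0<\zeta\le\tau+|\Delta|$, so $\zeta^2\le2\tau^2+2\Delta^2$. Substituting in (5),
$$\Psi(x_{k+1})\le\Psi(x)-\beta G(g(x))+6N\beta\tau^2+(6N\beta-1)\Delta^2.$$
The last term is non-positive and $G\ge0$, which completes the proof. ∎

**Theorem 4.2.** *Assume A1–A5, $20R/K\le\beta\le\beta_{\max}$ and $2HM\beta\tau^2K\le1$. Then the point returned by Algorithm 1 is well defined and has error at most*
$$\frac{32HR^3}{\beta K}.$$
*In particular, for all sufficiently large $K$, the constant step-size $\beta=\tau=(2HMK)^{-1/3}$ gives error at most $41\,H^{4/3}M^{1/3}R^3K^{-2/3}$.*

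*Proof.* We sum Lemma 4.1 over $k$. Since $\Psi(0)\le R^2$ and $6N\beta\tau^2K\le3R^2$,
$$\Psi(x_K)+\frac\beta2\sum_{k\in\mathcal O}G(g(x_k))\le4R^2.$$
Hence $G(Y)\le8R^2/\beta$ and $t(x_K)\le v+\tau+2R\le4R$.

A shortened step ends outside $\mathcal C$, so the next step, if there is one, has size $\beta$. Thus $\sum_k\beta_k\ge\beta(K-1)/2$. Summing (1) along $e$ gives
$$4R\ge t(x_K)\ge\frac{\beta(K-1)}2-\beta H\sum_{k\in\mathcal O}s_k=\frac{\beta(K-1)}2-\beta H\,t(Y).$$
Since $\beta\le R$ and $\beta K\ge20R$, this implies $t(Y)\ge K/(4H)$. Proposition 3.1 now bounds the error by $R\cdot(8R^2/\beta)\cdot(4H/K)$. ∎

The bound does not depend on the dimension. We have not tried to optimize its dependence on $H$, $M$ and $R$. Its dependence on $K$ is optimal, as we show next.

## 5 Lower bounds

Write points of the plane as $x=(t,u)$, and let $f(x)=-t$. Fix $\sigma\in(0,\frac1{100}]$ and put
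$$\epsilon=\sigma^2,\qquad\delta=t-1,\qquad z=\delta+\sigma u.$$
Let $\psi$ be the Huber function, equal to $z^2/2$ for $|z|\le1$ and to $|z|-\frac12$ otherwise. Define
$$h_1(x)=\tfrac32\delta+\psi(z)-\epsilon u,\qquad h_2(x)=\tfrac53\delta+\epsilon(2u-5).\tag{7}$$
We have $h_1(0)=-1$ and $\nabla h_1=\big(\frac32+\psi'(z),\ \sigma\psi'(z)-\epsilon\big)$. With $a=\frac32+\sigma$ and $v=1+\epsilon/(2a)$, we can also write
$$h_1=a(t-v)+D,\qquad D=\psi(z)-\sigma z+\epsilon/2.\tag{8}$$
The function $D$ is convex in $z$ and equals $(z-\sigma)^2/2$ for $|z|\le1$. The optimum under $h_1\le0$ therefore has $t=v\le1+\epsilon/3$ and $z=\sigma$, so that $u=1-\sigma/(2a)$. Thus $h_1$ satisfies A1–A5 with $H=3$ and $M=R=2$, and runs have $\beta_k\le\frac13$.

The constraint $h_2\le0$ is redundant. Indeed, $\psi(z)\ge3\sigma z-\frac92\epsilon$ gives
$$h_1-h_2\ge\tfrac\epsilon2-\big(\tfrac16-3\sigma\big)\delta.$$
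So $h_1>h_2$ on the half-plane $\delta\le\epsilon$, which contains $\{h_1\le0\}$.

We treat two instances together, each with its own width $\theta$:
$$h=h_1,\quad\theta=3\sigma;\qquad\qquad h=\max\{h_1,h_2\},\quad\theta=40\epsilon.$$
Both satisfy A1–A4 with the same feasible set and constants, and $\epsilon<\theta\le3\sigma$. Writing $\nabla h=(h_t,h_u)$, both have $h_t\in[\frac12,\frac52]$ and $|h_u|\le2\sigma$. In particular, one step changes $u$ by at most $\frac1{100}$.

To approach the optimum, the iterates must travel from $u=0$ to $u\approx1$. The first lemma shows that they can advance only from a layer of width $\theta$ outside $\mathcal C$.

**Lemma 5.1.** *Let $x=(1+\delta,u)$ with $0\le u\le\frac12$, and let $s=t(g(x))$.*

1. *If $\delta\le0$, then $x\in\mathcal C$. If $\delta>0$, then $h_u\ge-\epsilon$.*
2. *If $x\notin\mathcal C$ and $\delta\le\theta$, then $\frac13\le sh_t-1\le\frac34$.*
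3. *If $\delta>\theta$, then $x\notin\mathcal C$ and $h_u\ge2\epsilon$. If also $\delta\le\frac13$, then $s\ge\frac23$.*

*Proof.* We have $h(1,u)=\epsilon(u^2/2-u)\le0$, and $h$ increases with $t$. If $\delta>0$ then $z>0$, so $h_u\ge-\epsilon$. This proves part 1. For infeasible $x$ we also get $h(x)\le\frac52\delta$, and hence
$$\frac{1+\delta}{1+\frac52\delta}\le s\le v.\tag{9}$$

In part 2, $\delta\le0.03$ and $0<z\le0.035$. Thus $h_t\in[\frac32,\frac53]$ and $s\in[0.95,v]$, which gives the claim.

In part 3, $t>v$, so $x$ is infeasible, and (9) gives the bound on $s$. If $\delta>3\sigma$, then $\psi'(z)\ge3\sigma$, so both functions in (7) have $u$-derivative at least $2\epsilon$. It remains to treat $40\epsilon<\delta\le3\sigma$ in the second instance. There,
$$h_2-h_1=\delta\big(\tfrac16-\tfrac\delta2-\sigma u\big)+\epsilon\big(3u-\tfrac{u^2}2-5\big)\ge\tfrac\delta8-5\epsilon>0,$$
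so $h_u=2\epsilon$. ∎

A long step taken from the layer does advance. The next lemma shows that it is undone two iterations later, unless the step-size drops in between.

**Lemma 5.2.** *Suppose a run has $u_n>\frac12$ for some $n\le K$. Then $\epsilon\sum_{k<n}\beta_k>\frac25$. If its rise is at most $V$, then also*
$$\epsilon\,(8\theta K+16V+6)>\tfrac25.$$

*Proof.* We may take $n$ to be the first such index. Let $m$ be the smallest index with $u_m,\dots,u_n\ge0$. Then $u_m\le\frac1{100}$, so $u_n-u_m>0.49$, and Lemma 5.1 applies to $x_m,\dots,x_{n-1}$.

Call $j\in\{m,\dots,n-1\}$ *useful* if $x_j\notin\mathcal C$ and $\delta_j\le\theta$. A useful step increases $u$ by at most $v\epsilon\beta_j$, and the other steps in this range do not increase $u$. This proves the first claim.

For the second, assign each useful $j$ to the first of the following classes that applies.

(a) $j\ge n-2$. These step-sizes sum to at most $\frac23$.

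(b) $\beta_j\le8\theta$. These sum to at most $8\theta K$.

(c) $\min\{\beta_{j+1},\beta_{j+2}\}<\frac78\beta_j$. Then
$$\beta_j\le8\big((\beta_j-\beta_{j+1})_++(\beta_{j+1}-\beta_{j+2})_+\big).$$
The decreases of the step-size total at most $V+\frac13$, so these step-sizes sum to at most $16(V+\frac13)$.

(d) All remaining useful $j$. Since $0<\delta_j\le\theta<\beta_j/8$, part 2 of Lemma 5.1 gives $-\frac34\beta_j<\delta_{j+1}<0$. So $x_{j+1}$ is feasible, and
$$\theta<\tfrac18\beta_j<\delta_{j+1}+\beta_{j+1}=\delta_{j+2}\le\tfrac13.$$
By part 3, step $j+2\le n-1$ decreases $u$ by at least $\frac78\beta_j\cdot\frac23\cdot2\epsilon\ge v\epsilon\beta_j$. This cancels the gain of step $j$, and distinct indices $j$ are cancelled by distinct steps.

Only (a)–(c) can therefore contribute a net increase, and $0.49<v\epsilon(8\theta K+16V+6)$. ∎

It remains to check that averaging and rescaling cannot make up for the missing progress.

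**Lemma 5.3.** *If $u_0,\dots,u_n\le\frac12$, then every feasible non-negative combination of $x_0,\dots,x_n$ has error at least $\epsilon/40$.*

*Proof.* We show by induction that $u_k\le\frac23t_k$. By Lemma 2.2 this holds whenever $u_k\le0$, and it is preserved by steps from feasible points.

Suppose that $u_k>0$ and that $x_{k-1}=(1+\delta,u)$ is infeasible. Then $u\in[-\frac1{100},\frac12]$, so $h(1,u)\le\epsilon$. Since $h_t\ge\frac12$, infeasibility forces $\delta>-2\epsilon$. Moreover, $h_t\le\frac53+\delta_+$ at $x_{k-1}$. Therefore
$$t_k\ge1+\delta-\tfrac13\Big(v\big(\tfrac53+\delta_+\big)-1\Big)\ge1-2\epsilon-\frac{5v-3}{9}\ge\frac34.$$
As $u_k\le\frac12$, the induction is complete.

Any feasible non-negative combination thus has $u\le\frac23t\le\frac23v$. Hence $z\le\epsilon/3+\frac23v\sigma\le0.7\sigma$, and $D\ge0.045\epsilon$. By (8), its error is $v-t\ge D/a\ge\epsilon/40$. ∎

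### 5.1 One smooth constraint

**Theorem 5.4.** *For every $K\ge1$ and $V\ge0$, there is a problem in the plane satisfying A1–A5 with $H=3$ and $M=R=2$ on which every output of every run with rise at most $V$ has error at least*
$$\frac1{4000\,(K^{2/3}+V+100)}.$$

*Proof.* Take $h=h_1$ with $1/\epsilon=100(K^{2/3}+V+100)$. Then $\sigma\le\frac1{100}$ and
$$\epsilon(8\theta K+16V+6)=24\sigma^3K+16\epsilon V+6\epsilon\le0.024+0.16+0.0006<\tfrac25.$$
Lemma 5.2 gives $u_k\le\frac12$ for all $k\le K$, and Lemma 5.3 gives the bound. ∎

**Corollary 5.5.** *Fix $H\ge3$ and $M,R\ge2$. Over problems satisfying A1–A5, the best worst-case error attainable by outputs of runs with rise at most $V$ is*
$$\Theta\Big(\frac1{K^{2/3}+V}\Big)$$
*as $K\to\infty$, uniformly in $0\le V\le K$.*

*Proof.* The lower bound is Theorem 5.4. For $V\le K^{2/3}$, use the constant step-size of Theorem 4.2, whose rise is zero. For larger $V$, use Algorithm 1 with
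$$\beta=\min\{V/K,\beta_{\max}\},\qquad\tau=\min\{\beta,(2HM\beta K)^{-1/2}\}.$$
Its rise is at most $K\beta\le V$, and Theorem 4.2 gives error $O(1/V)$. ∎

No run in this class has rise greater than $K$. Without any restriction on the rise, the optimal error is therefore $\Theta(1/K)$.

### 5.2 The average of the projected iterates

Algorithm 1 changes both the step-size and the returned point. The second change is necessary.

**Theorem 5.6.** *For every $K\ge1$, there is a problem in the plane satisfying A1–A5 with $H=3$ and $M=R=2$ on which, for every run, the point $\frac1K\sum_{k<K}g(x_k)$ has error at least $1/\big(400(\sqrt K+1000)\big)$.*

*Proof.* Take $h=h_1$ with $1/\epsilon=10(\sqrt K+1000)$, and let $E_k=v-s_k$. We claim that
$$\beta_k\le400(E_k+E_{k+1}).\tag{10}$$

Consider an iterate with $E_k<10^{-3}$. If it is feasible, then $|t_k-v|=E_k$, and its step changes $t$ by $\beta_k$. If it is infeasible, then $(1+h)s_k=t_k$ and (8) give
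$$a(1+h)E_k=(av-1)h+D\ge\tfrac12h+D.$$
Hence $h\le4E_k$, $D\le2E_k$ and $|t_k-v|=|h-D|/a\le3E_k$. Furthermore, $D\le0.002$ forces $z\ge-0.07$, so $s_kh_t\ge0.999\cdot1.43>\frac43$.

In both cases, $|t_k-v|\le3E_k$ and $|t_{k+1}-t_k|\ge\beta_k/3$. If $E_k+E_{k+1}<10^{-3}$, it follows that $\beta_k\le9(E_k+E_{k+1})$. Otherwise (10) holds because $\beta_k\le\frac13$.

The error of the average is $\bar E=\frac1K\sum_{k<K}E_k$. Suppose that $\bar E<\epsilon/40$. By Lemma 5.3, $u_n>\frac12$ for some $n\le K-1$. Lemma 5.2 and (10) then give
$$\tfrac25<\epsilon\sum_{k\le K-2}\beta_k\le800\,\epsilon K\bar E<20K\epsilon^2\le\tfrac15,$$
a contradiction. ∎

For the point returned in [1], the rate $K^{-1/2}$ is therefore already tight for one smooth constraint in two variables.

### 5.3 Multiple constraints

The analysis of [1] extends from one constraint to several with no loss in the rate. Theorem 4.2 does not.

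**Theorem 5.7.** *For every $K\ge1$ and $V\ge0$, there is a problem in the plane with one smooth constraint and one redundant linear constraint, satisfying A1–A4 with $H=3$ and $R=2$, on which every output of every run with rise at most $V$ has error at least*
$$\frac1{4000\,(\sqrt K+V+100)}.$$
*The smooth constraint alone satisfies A5 with $M=2$.*

*Proof.* Take $h=\max\{h_1,h_2\}$ with $1/\epsilon=100(\sqrt K+V+100)$. Now $8\epsilon\theta K=320\epsilon^2K\le0.032$, and we conclude as in Theorem 5.4. ∎

On this same problem, deleting the redundant constraint lets Algorithm 1 reach error $O(K^{-2/3})$ with a constant step-size. With one more variable, the restriction on the rise can be removed for all averages of projected iterates.

**Proposition 5.8.** *For every $K\ge1$, there is a linear program with three variables and four constraints, satisfying A1–A4 with $H=3$ and $R=2$, on which every convex combination of the projected iterates of any run has error at least $1/(7\sqrt K)$.*

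*Proof.* Let $\epsilon=1/(4\sqrt K)$, $x=(t,u,w)$, $f(x)=-t$ and
$$h(x)=t-1+\max\big\{|w|-\epsilon u,\ \ 2|w|+\epsilon(2u-3)\big\}.$$
Averaging the two branches with weights $\frac23$ and $\frac13$ shows that $t\le1+\epsilon$ on $\mathcal C$. So $(1+\epsilon,1,0)$ is optimal.

Consider $\Phi=1-u+\epsilon|w|$. It starts at $1$ and is unchanged by steps from feasible points. At an infeasible point, put $\lambda=\beta_ks_k\ge0$. The step uses the gradient of one of the four linear functions.

- If that function belongs to the second branch, $u$ decreases by $2\epsilon\lambda$ and $|w|$ decreases by at most $2\lambda$. So $\Phi$ does not decrease.
- If it belongs to the first branch, then $|w|\le3\epsilon(1-u)\le3\epsilon\Phi$. The coordinate $u$ increases by $\epsilon\lambda$, and the new value of $|w|$ is at least $\lambda-|w|$. So $\Phi$ decreases by at most $2\epsilon|w|\le6\epsilon^2\Phi$.

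Hence $\Phi(x_k)\ge(1-6\epsilon^2)^K\ge\frac58$, that is, $u_k-\epsilon|w_k|\le\frac38$. The same inequality holds at $g(x_k)$, which is $x_k$ multiplied by a number in $(0,1]$. Feasibility of $g(x_k)$ then gives $t\le1+\epsilon u-|w|\le1+\frac38\epsilon$ at that point. Each projected iterate therefore has error at least $\frac58\epsilon>1/(7\sqrt K)$, and so does any convex combination of them. ∎

## 6 Conclusion

For one smooth constraint, descent through the interpolation-based projection can be improved from $K^{-1/2}$ to $K^{-2/3}$ by a longer constant step and one final line search. Any further gain within the step-size range of [1] requires oscillating step-sizes, and a total rise of $V$ gives an optimal error of order $1/(K^{2/3}+V)$. The original rate is tight for the plain average, and for several constraints in dimension two or three.

Our algorithm for $V\gg K^{2/3}$ adapts its step-size to the position of the boundary. We leave open whether an oscillating schedule fixed in advance can beat $K^{-2/3}$, and whether steps longer than $1/H$ can help.
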